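# HOW MANY COLUMNS CAN A GENERATOR FUNCTION OMIT? WORST-CASE BOUNDS FOR CERTIFICATES OF OPTIMALITY IN MIXED INTEGER PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subadditive generator function certifies the optimal value of a mixed integer linear program through a second program on a subset of the columns. We study how small this subset can be made. Every rational program with $p$ integer variables, $q$ continuous variables and a finite optimum has a certificate that omits at least $\lceil q/2^p\rceil$ continuous columns. For $q\ge p2^{p+1}$ this bound is exact. With one row, half of the continuous columns can always be omitted. With two rows the exponential loss is already present: for all $p\ge5$ and $q\ge1$ we construct a two-row program on which the bound is tight within a factor of 32. It has positive integer data of polynomial encoding length and a unique optimal solution. The construction turns any $n$ points of $\mathbb Z_+^d$ into the projected solutions of one knapsack equation in $d+\lceil\log_2n\rceil+3$ variables.

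*Key words and phrases.* Subadditive Duality, Generator Function, Certificate of Optimality, Knapsack Problem, Sensitivity Analysis, Helly Number.

## 1. Introduction

A certificate of optimality is useful when checking it is a smaller task than solving the problem again. The generator functions of Klabjan [9] aim at this by discarding columns. A multiplier $\alpha$ prices out some of the variables, and the checker solves an integer program on the remaining set $E$.

Moazzez and Cheung [11] extended these functions to rational mixed integer programs with entries of either sign. Their definition has a further parameter, a set $K$ that stands in for the discarded columns. They prove strong duality with $K$ equal to the non-negative orthant, and they call a certificate good when $E$ is a small part of the columns. On their random mixed integer knapsack problems with non-negative data, $E$ holds about 5% of the columns or less. Angulo, Kocuk and Morán [2] later carried the duality theorem and the rule for discarding columns over to conic programs.

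To our knowledge, none of this work guarantees that any column is discarded. In the other direction, [11, Section 5] gives a pure integer example, with many copies of one column, in which almost every column stays. That example says nothing about continuous variables. Since a linear program is certified by a multiplier alone, one might hope that most continuous columns can be discarded when there are few integer variables or few rows.

In this paper we determine what is left of this hope. Consider rational programs with a finite optimum, $p\ge1$ integer variables and $q\ge1$ continuous variables.

1. A suitable polyhedral cone $K$ always allows $\lceil q/2^p\rceil$ continuous columns to be omitted (Theorem 3.2). The orthant may allow none, even with non-negative data and $p=1$.
2. For $q\ge p2^{p+1}$, the worst-case size of a minimal certificate is exactly $|E|=p+q-\lceil q/2^p\rceil$ (Theorem 4.1).
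3. With one row, $\lceil q/2\rceil$ continuous columns can be omitted for every $p$ (Corollary 3.3). With two rows and $p\ge5$, there are programs for which at most $\max\{2,\lceil32q/2^p\rceil\}$ of them can be omitted (Theorem 6.1).

The lower bounds on $|E|$ hold for every $\alpha$ and every admissible $K$, convex or not. The last one is our main result. It shows that the behaviour of knapsack problems does not survive the addition of a single row: about $\log_2q+5$ integer variables can force all but two continuous columns into $E$.

The first result combines Benders' inequalities [5] with Doignon's theorem [7]. Certificates with $2^p$ members are well known; see Baes, Oertel and Weismantel [3] and the general treatment in [4]. Our step is to extract a single generator function from such a family. The example for the second result is built on the cross-polytope, the usual example for the sharpness of Doignon's bound. It uses $p$ rows.

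To get down to two rows we need $2^{p-5}$ integer solutions whose images in a plane are in convex position. We obtain them from a representation theorem for knapsack equations (Theorem 5.1), which also has a consequence for sensitivity analysis. Vielma and Nemhauser [13] model a choice among $n$ points with $\lceil\log_2n\rceil$ binary variables, but they also use a continuous variable for each point. Kaibel and Weltge [8] show that one particular set of $2^k$ points, the cube $\{0,1\}^k$, is cut out by $k+1$ inequalities. Theorem 5.1 has the same economy for arbitrary sets in fixed dimension. Its proof uses the idea of perturbing a lattice to make a quotient cyclic, which we take from Paz and Schnorr [12]; see also [1].

Section 2 fixes the definitions. Sections 3 and 4 give the general bound and the matching example. Sections 5 and 6 treat knapsack equations and two-row programs. The representation theorem is proved in Appendix A.

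## 2. Preliminaries

Let $N$ be the disjoint union of $I$ and $C$, with $|I|=p\ge1$ and $|C|=q\ge1$. Let $A$ be a rational matrix with $m$ rows and columns $a_j$, $j\in N$, and let $b$ and $c$ be rational. Consider

$$z^*=\min\{cx:\ Ax=b,\ x\ge0,\ x_j\in\mathbb Z\ \ \forall j\in I\}.\tag{MILP}$$

Throughout, $z^*$ is finite. A set used as a subscript selects columns or coordinates.

**Definition 2.1.** [11] Let $\alpha\in\mathbb R^m$, $E\subseteq N$, $D=N\setminus E$ and $K\subseteq\mathbb R^m$. The triple $(\alpha,E,K)$ is *admissible* if $\alpha a_j\le c_j$ for all $j\in D$ and
$$\{A_Dx_D:\ x_D\ge0,\ x_j\in\mathbb Z\ \ \forall j\in D\cap I\}\subseteq K.$$
Its *generator function* is
$$F_{\alpha,E,K}(v)=\inf\{c_Ex_E+\alpha s:\ A_Ex_E+s=v,\ s\in K,\ x_E\ge0,\ x_j\in\mathbb Z\ \ \forall j\in E\cap I\}.$$
An admissible triple is a *certificate* if $F_{\alpha,E,K}(b)=z^*$. It *omits* the columns in $D$. It is *minimal* if $|E|$ is as small as possible.

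Substituting $s=v-A_Ex_E$ gives the formula of [11, Definition 3.1]. If $K$ is a finitely generated convex cone, the function of a certificate is an optimal solution of the subadditive dual [11, Theorems 3.3 and 3.4, Lemma 3.5].

**Lemma 2.2.** *Let $(\alpha,E,K)$ be admissible and let $x$ be feasible for (MILP). Then*
$$F_{\alpha,E,K}(b)\le cx-\sum_{j\in D}(c_j-\alpha a_j)x_j .$$
*In particular $F_{\alpha,E,K}(b)\le z^*$. If the triple is a certificate, $j\in D$ and $x_j>0$, then*
$$0\le c_j-\alpha a_j\le\frac{cx-z^*}{x_j}.\tag{2.1}$$

*Proof.* The pair $x_E$, $s=A_Dx_D$ is feasible in Definition 2.1, and its value is the right-hand side of the first inequality. The rest follows because every term of the sum is non-negative. □

**Remark 2.3.** Let $T$ be an invertible matrix, $\lambda\in\mathbb R^m$ and $\mu>0$. Then $(\alpha,E,K)$ is a certificate for $(A,b,c)$ if and only if $(\mu(\alpha+\lambda)T^{-1},E,TK)$ is one for $(TA,Tb,\mu(c+\lambda A))$. So row operations do not change which sets of columns can be omitted.

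We use the following form of Doignon's theorem.

**Theorem 2.4.** (Doignon [7]) *If finitely many convex subsets of $\mathbb R^p$ have no common integer point, then some $2^p$ or fewer of them have no common integer point.*

## 3. Columns That Can Always Be Omitted

The first lemma is a linear version of the certificates in [3]. We include a proof, since we assume no constraint qualification. Put $Y=\{\pi\in\mathbb R^m:\pi A_C\le c_C\}$.

**Lemma 3.1.** *There is a set $\Pi\subseteq Y$ of at most $2^p$ rational vectors such that*
$$\max_{\pi\in\Pi}\ \big(c_Ix+\pi(b-A_Ix)\big)\ge z^*\qquad\text{for all }x\in\mathbb Z_+^I.\tag{3.1}$$

*Proof.* The linear relaxation of (MILP) is bounded, since a rational improving ray could be scaled to an integral one. Hence there is a rational $\pi_0$ with $\pi_0A\le c$. Write $Y=\operatorname{conv}V+\operatorname{cone}R$ with $V$ and $R$ finite and rational. Scale each $\rho\in R$ so that $\rho A_I$ and $\rho b$ are integral. Take an integer $\lambda\ge\max\{0,z^*-\pi_0b\}$ and put
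$$\Pi_0=V\cup\{\pi_0+\lambda\rho:\rho\in R\}\subseteq Y.$$

Let $x\in\mathbb Z_+^I$ and $s=b-A_Ix$. If $\rho s>0$ for some $\rho\in R$, then $\rho s\ge1$, and
$$c_Ix+(\pi_0+\lambda\rho)s\ge\pi_0b+\lambda\ge z^*.$$
Otherwise $\max\{\pi s:\pi\in Y\}$ is attained in $V$. By linear programming duality it equals $\min\{c_Cy:A_Cy=s,\ y\ge0\}$, which is at least $z^*-c_Ix$.

So the convex sets $\{x\in\mathbb R_+^I:c_Ix+\pi(b-A_Ix)<z^*\}$, $\pi\in\Pi_0$, have no common integer point. Apply Theorem 2.4. □

**Theorem 3.2.** *(MILP) has a certificate that omits at least $\lceil q/2^p\rceil$ continuous columns. Its multiplier is rational, and $K$ is a cone defined by at most $2^p-1$ rational inequalities.*

*Proof.* For $\alpha\in\Pi$ define
$$K_\alpha=\{s:\alpha s\ge\pi s\ \ \forall\pi\in\Pi\},\qquad D_\alpha=\{j\in C:a_j\in K_\alpha\}.$$
Let $E=N\setminus D_\alpha$. The triple $(\alpha,E,K_\alpha)$ is admissible because $\alpha\in Y$ and $K_\alpha$ is a convex cone.

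Let $(x_E,s)$ be feasible in Definition 2.1 with $v=b$. Note that $I\subseteq E$. For every $\pi\in\Pi$,
$$c_Ex_E+\alpha s\ \ge\ c_Ix_I+\pi A_{E\cap C}x_{E\cap C}+\pi s\ =\ c_Ix_I+\pi(b-A_Ix_I).$$
By (3.1), $F_{\alpha,E,K_\alpha}(b)\ge z^*$, and Lemma 2.2 gives equality. So every $\alpha\in\Pi$ gives a certificate. The cones $K_\alpha$ cover $\mathbb R^m$, hence the sets $D_\alpha$ cover $C$, and one of them has at least $q/2^p$ elements. □

**Corollary 3.3.** *If $m=1$, some certificate omits at least $\lceil q/2\rceil$ continuous columns. If in addition $A_C\ge0$, some certificate omits all of them.*

*Proof.* The cone of the largest element of $\Pi$ contains $[0,\infty)$, and the cone of the smallest contains $(-\infty,0]$. □

The next example shows that Theorem 3.2 needs the freedom to choose $K$.

**Example 3.4.** Take distinct rationals $\theta_1,\dots,\theta_q$ in two groups, each with at least two members. The first group lies in $(\frac12,\frac32)$ and has mean 1. The second lies in $(\frac32,\frac52)$ and has mean 2. Consider
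$$\min\Big\{\sum_j|\theta_j-\tfrac32|\,y_j:\ \sum_jy_j=1,\ \ x+\sum_j\theta_jy_j=2,\ \ x\in\mathbb Z_+,\ y\ge0\Big\}.$$
Every feasible point costs at least $|\frac12-x|\ge\frac12$. The uniform vector $y$ on either group gives an optimal solution. On the first group $c_j=\pi^1a_j$ with $\pi^1=(\frac32,-1)$. On the second, $c_j=\pi^2a_j$ with $\pi^2=-\pi^1$.

Let $(\alpha,E,\mathbb R^2_+)$ be a certificate. The columns of group $t$ span $\mathbb R^2$. So for small $\varepsilon>0$ we can change the uniform solution within that group to leave the residual $\varepsilon e_i$, at cost $z^*-\varepsilon\pi^t_i$. Moving the omitted columns into the residual, as in Lemma 2.2, gives $z^*\le z^*-\varepsilon\pi_i^t+\varepsilon\alpha_i$. Thus $\alpha\ge(\frac32,1)$. Then $\alpha a_j>c_j$ for every column, and $E=N$.

## 4. Minimal Certificates in the Worst Case

We now show that Theorem 3.2 cannot be improved by even one column.

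**Theorem 4.1.** *Let $p\ge1$ and $q\ge p2^{p+1}$. There is a program with $p$ rows, $p$ integer variables and $q$ continuous variables for which every certificate omits at most $\lceil q/2^p\rceil$ columns. Hence the largest size of a minimal certificate, over all programs with these $p$ and $q$, is*
$$p+q-\lceil q/2^p\rceil .$$

*Proof.* Divide $C$ as evenly as possible into classes $C_\sigma$, $\sigma\in\{-1,1\}^p$. Each class has at least $2p$ members. We choose vectors $g_j\in\mathbb Q^p$, $j\in C$, with three properties.

- (a) For $j\in C_\sigma$, the vector $g_j$ lies in the open orthant containing $\sigma$. Moreover, $\sigma$ is in the interior of $\operatorname{cone}\{g_j:j\in C_\sigma\}$.
- (b) Any $p$ of the $g_j$ are linearly independent.
- (c) Any $p+1$ of the vectors $(g_j,\|g_j\|_1)$, not all from one class, are linearly independent.

Property (a) defines an open set of matrices. It is nonempty, since we may put the $p$ vectors $\sigma+\sigma_ie_i$ in class $\sigma$. On this open set, $\|g_j\|_1=\sigma g_j$ for $j\in C_\sigma$. So (b) and (c) ask that finitely many polynomials do not vanish.

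None of these polynomials is identically zero. This is clear for (b). For (c), take two of the $p+1$ indices whose sign vectors differ in some coordinate $i$. Substitute $e_i$ for both of their vectors, and the other unit vectors for the remaining $p-1$. The determinant becomes $\pm2$. Therefore a rational choice satisfying (a), (b) and (c) exists.

Consider
$$\min\Big\{\sum_{j\in C}\|g_j\|_1\,y_j:\ \ 2x+\sum_{j\in C}g_jy_j=\mathbf 1,\ \ x\in\mathbb Z_+^p,\ y\ge0\Big\}.$$
Every feasible point costs at least $\|\mathbf 1-2x\|_1\ge p$. By (a), each $\sigma$ is a combination of all the $g_j$, $j\in C_\sigma$, with strictly positive coefficients. Together with $x=(\mathbf 1-\sigma)/2$, this is a solution of cost $p$. So $z^*=p$, and every variable is positive in some optimal solution. By (2.1), every certificate has $\alpha a_j=c_j$ for all $j\in D$.

If $|D\cap C|\le p$, then $|D|\le2p\le q/2^p$. Suppose instead that $|D\cap C|>p$. The vectors $(g_j,\|g_j\|_1)$, $j\in D\cap C$, lie in a subspace of dimension $p$. By (c) they belong to one class $C_\sigma$, and then $\alpha=\sigma$ by (b). The integer column $2e_i$ has cost $0\ne2\sigma_i$, so it is not in $D$. Thus $D\subseteq C_\sigma$ and $|D|\le\lceil q/2^p\rceil$.

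The last statement follows from Theorem 3.2. □

## 5. Knapsack Equations and Sensitivity Analysis

In Theorem 4.1 the $2^p$ residuals $\mathbf 1-2x$ are kept apart by $p$ rows. The following theorem will let two rows do nearly the same work.

**Theorem 5.1.** *Let $S\subset\mathbb Z_+^d$ have $n\ge1$ points, and let $p=d+\lceil\log_2n\rceil+3$. There are positive integers $w_1,\dots,w_p,\beta$ such that $x\mapsto(x_1,\dots,x_d)$ is a bijection from*
$$\{x\in\mathbb Z_+^p:\ wx=\beta\}$$
*onto $S$. These integers have at most $(2n)^{O(1)}\,d\log(2+\max_{t\in S}\|t\|_1)$ bits.*

*Proof.* See Appendix A. □

For fixed $d$, the number of variables is best possible up to an additive constant. Indeed, if $S$ contains no midpoint of two distinct points of $S$, then the solutions are pairwise incongruent modulo 2, so $2^p\ge n$. This is the usual parity argument; see [10].

The theorem shows that a knapsack with few items can respond arbitrarily to changes of the right-hand side over an exponentially long range.

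**Corollary 5.2.** *Let $p\ge5$, $n=2^{p-5}$, and let $\varphi:\{1,\dots,n\}\to\mathbb Z_+$ be any function. There are positive vectors $a,c\in\mathbb Z^p$ and integers $b_0,z_0$ with the following property. For $t=1,\dots,n$, the equation $ax=b_0+t$ has exactly one solution in $\mathbb Z_+^p$, and this solution has $cx=z_0+\varphi(t)$. The statement is false for $n=2^p+1$.*

*Proof.* Apply Theorem 5.1 to the graph of $\varphi$. Then $\beta\ge n$. Put
$$L=\beta+1,\quad a=Lw+e_1,\quad c=w+e_2,\quad b_0=L\beta,\quad z_0=\beta .$$
If $ax=b_0+t$, then $wx\le\beta$, so $x_1<L$. Since $x_1\equiv t\pmod L$, we get $x_1=t$ and $wx=\beta$. There is exactly one such $x$. It satisfies $ax=b_0+t$ and $x_2=\varphi(t)$.

For $n=2^p+1$, take $\varphi$ strictly concave. Two of the solutions would be congruent modulo 2. Their midpoint would be a solution for an intermediate $t$ of cost less than $z_0+\varphi(t)$. □

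The *Helly number* of a set $X\subseteq\mathbb R^2$ is the least $h$ with this property: whenever finitely many convex sets have no common point in $X$, some $h$ or fewer of them have none. See [6] for such numbers in the case of subgroups. For monoids, Doignon's bound is nearly attained already in the plane.

**Corollary 5.3.** *For $p\ge5$, the largest Helly number of a submonoid of $\mathbb Z^2$ with $p$ generators lies between $2^{p-5}$ and $2^p$.*

*Proof.* For the upper bound, apply Theorem 2.4 to the preimages of the convex sets in $\mathbb R_+^p$. For the lower bound, take $\varphi(t)=t^2$ in Corollary 5.2 and let $X$ be generated by the vectors $(a_i,c_i)$. The only points of $X$ with first coordinate in $[b_0+1,b_0+n]$ are the $n$ points $(b_0+t,z_0+t^2)$, which are in convex position. Consider the $n$ convex hulls obtained by leaving out one point at a time. They have no common point in $X$, while any $n-1$ of them have one. □

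## 6. Certificates for Programs with Two Rows

**Theorem 6.1.** *Let $p\ge5$ and $q\ge1$. There is a program with two rows, $p$ integer variables and $q$ continuous variables such that:*

1. *all entries of $A$, $b$ and $c$ are positive integers, with encoding length polynomial in $p+q$;*
2. *the optimal solution is unique;*
3. *every certificate omits at most $\max\{2,\lceil q/2^{p-5}\rceil\}$ continuous columns.*

*Proof.* Let $n=\min\{q,2^{p-5}\}$. Apply Theorem 5.1 to $S=\{(t,t^2):t=1,\dots,n\}$. If the equation $wx=\beta$ has fewer than $p$ variables, add variables of weight $\beta+1$. Its solutions are $x^1,\dots,x^n$, with $x^t_1=t$ and $x_2^t=t^2$.

Divide the continuous variables as evenly as possible into $n$ groups. If group $t$ has $q_t$ members, assign to them the numbers
$$\theta=t+\frac{2i-q_t-1}{4q},\qquad i=1,\dots,q_t.$$
These lie within $\frac14$ of $t$ and have mean $t$. Let
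$$f(\theta)=\max_{t=1,\dots,n}(2t\theta-t^2),\qquad L=\beta+1,\qquad\delta=\frac1{100q^6}.$$
The function $f$ is convex and is positive at every $\theta_j$. It equals $2t\theta-t^2$ on group $t$, and it has a breakpoint between any two consecutive groups. Consider
$$\begin{array}{ll}\min&-x_2+\sum_j\big(L+f(\theta_j)+\delta\theta_j^2\big)y_j\\[2pt] \text{s.t.}&2wx+\sum_jy_j=2\beta+1\\[2pt] &-x_1+\sum_j\theta_jy_j=0\\[2pt] &x\in\mathbb Z_+^p,\ y\ge0.\end{array}\tag{6.1}$$
Adding the first row to the second row and to the objective, and then clearing denominators, gives data as in statement 1. By Remark 2.3 it is enough to prove statements 2 and 3 for (6.1).

At a feasible point, $\sum_jy_j$ is a positive odd integer and $x_2\le wx\le\beta$. If $\sum_jy_j\ge3$, the cost is at least $3L-\beta>L+1$. Otherwise $x=x^t$ for some $t$, and $y$ is a probability vector with $\sum_j\theta_jy_j=t$. By convexity the cost is then at least
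$$-t^2+L+f(t)+\delta t^2=L+\delta t^2.$$
Let $y^t$ be the uniform probability vector on group $t$. The point $(x^t,y^t)$ is feasible and costs at most $L+\delta(t+\frac14)^2$. It follows that $z^*\ge L$ and that every optimal solution has $x=x^1$.

For $x=x^1$, the vector $y$ minimizes the expectation of a strictly convex function of $\theta$ subject to mean 1. So it is supported on the point 1 if this is one of the $\theta_j$, and on the two neighbours of 1 otherwise. This proves statement 2.

Now take a certificate, and write $r_j=c_j-\alpha a_j$. Each $(x^t,y^t)$ costs at most $z^*+4\delta q^2$, and $y_j^t\ge1/q$ on group $t$. By (2.1), every omitted continuous column satisfies
$$0\le r_j\le4\delta q^3=\frac1{25q^3}.\tag{6.2}$$

Each group has at most $\lceil q/n\rceil=\lceil q/2^{p-5}\rceil$ members. So if statement 3 fails, there are three omitted continuous columns, not all in one group, with $\theta_i<\theta_j<\theta_k$. Write $\theta_j=\lambda\theta_i+(1-\lambda)\theta_k$ and put
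$$\Gamma=\lambda f(\theta_i)+(1-\lambda)f(\theta_k)-f(\theta_j).$$
Since $f$ has a breakpoint strictly between $\theta_i$ and $\theta_k$, we have $\Gamma>0$. The number
$$(\theta_k-\theta_i)\Gamma=(\theta_k-\theta_j)f(\theta_i)+(\theta_j-\theta_i)f(\theta_k)-(\theta_k-\theta_i)f(\theta_j)$$
is an integer multiple of $(4q)^{-2}$, and $\theta_k-\theta_i\le q$. Hence $\Gamma\ge1/(16q^3)$.

On the other hand, the columns satisfy $a_j=\lambda a_i+(1-\lambda)a_k$. The convexity of $\theta^2$ and (6.2) give
$$\Gamma\le\lambda c_i+(1-\lambda)c_k-c_j=\lambda r_i+(1-\lambda)r_k-r_j\le\frac1{25q^3},$$
a contradiction. □

**Remark 6.2.** The continuous columns of (6.1) are distinct, and their costs are strictly convex in $\theta$. So none of them can be replaced by a non-negative combination of the others at equal or lower cost. The lower bound is therefore not caused by duplicate or mutually dominated continuous columns.

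## 7. Summary and Conclusion

With a well-chosen cone, a generator function omits at least a $2^{-p}$ share of the continuous columns of any rational program with $p$ integer variables and a finite optimum. For $q\ge p2^{p+1}$ this is the exact worst case. Thus a good certificate in the sense of [11] cannot be guaranteed even with one integer variable. One row allows a share of one half for every $p$. For two rows and $p\ge5$, the number of continuous columns that can always be omitted lies between $\lceil q/2^p\rceil$ and $32\lceil q/2^p\rceil$.

These bounds concern the size of $E$, and we make no claim about checking time. The two-row programs use general integer variables and coefficients with polynomially many digits. We have not determined the best constant for two rows, or the worst case when the coefficients are small.

## Appendix A

We prove Theorem 5.1. The notation here is independent of (MILP). The plan is to define a class of systems in which the union of two solution sets costs exactly one new variable. Two auxiliary coordinates are reused for all the unions.

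**Definition A.1.** A *system of order $k$* consists of a rational affine map $\Phi:\mathbb R^k\to\mathbb R^2$ and a linear form $\ell$ on $\mathbb R^k\times\mathbb R^2$ with positive rational coefficients. Its *solutions* are the pairs $(x,u)$ with
$$x\in\mathbb Z_+^k,\qquad u\in\Phi(x)+\mathbb Z^2,\qquad u\ge0,\qquad\ell(x,u)\le1.$$
It *represents* $S\subset\mathbb Z_+^d$, where $1\le d\le k$, if $(x,u)\mapsto(x_1,\dots,x_d)$ is a bijection from its solutions onto $S$. It has *height* at most $H$ if $H\ge k+2$ and its coefficients can be written over one common denominator, with this denominator and all numerators at most $H$ in absolute value.

Constant terms count as coefficients, and every exponent $O(1)$ below is an absolute constant. Write $u=\Phi(x)+\xi$ and regard
$$f_1=u_1,\qquad f_2=u_2,\qquad f_3=1-\ell(x,u)$$
as affine functions of $(x,\xi)$. The solutions correspond to the points of $\mathbb Z_+^k\times\mathbb Z^2$ with $f_1,f_2,f_3\ge0$. Call the system *$\varepsilon$-stable* if this set of points is unchanged whenever each coefficient of $f_1,f_2,f_3$ is changed by at most $\varepsilon$.

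**Lemma A.2.** *A system of height at most $H$ can be replaced by an $\varepsilon$-stable system of the same order, with the same solutions $(x,\xi)$, such that its height and $1/\varepsilon$ are at most $H^{O(1)}$.*

*Proof.* Let $Q\le H$ be the common denominator and put $\eta=1/(2Q^2)$. At integer points the $f_i$ take values in $Q^{-2}\mathbb Z$. So $\mu=\min_i(f_i+\eta)$ is at least $\eta$ at solutions, and at most $-\eta$ at all other points of $\mathbb Z^k_+\times\mathbb Z^2$.

At any point of $\mathbb Z^k_+\times\mathbb Z^2$, put $\nu=|\mu|+\eta$. Then $f_i\ge-\nu$ for each $i$, and
$$\ell(x,f_1+\nu,f_2+\nu)\le1+\nu+2H\nu.$$
The arguments of $\ell$ here are non-negative, and its coefficients are at least $1/H$. This bounds $x$, $f_1$ and $f_2$, and hence $\xi$:
$$1+\|(x,\xi)\|_1\le H^{O(1)}(1+\nu)\le H^{O(1)}|\mu|.$$
Changing the coefficients of the functions $f_i+\eta$ by at most $\varepsilon$ changes $\mu$ by at most $\varepsilon(1+\|(x,\xi)\|_1)$. For a suitable $\varepsilon=H^{-O(1)}$, this preserves the sign of $\mu$ everywhere.

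Finally, let $\kappa=1+\eta+\ell(0,\eta,\eta)$. The system with map $\Phi+(\eta,\eta)$ and form $\ell/\kappa$ has the three functions $f_1+\eta$, $f_2+\eta$ and $(f_3+\eta)/\kappa$. It is $(\varepsilon/\kappa)$-stable. □

**Lemma A.3.** *Suppose that disjoint sets $S_0$ and $S_1$ are represented by systems of order $k$ and height at most $H$. Then $S_0\cup S_1$ is represented by a system of order $k+1$ and height at most $H^{O(1)}$.*

*Proof.* By Lemma A.2 we may take both systems $(\Phi^0,\ell^0)$ and $(\Phi^1,\ell^1)$ to be $\varepsilon$-stable, with their heights and $1/\varepsilon$ at most $H^{O(1)}$.

*Step 1: a common lattice.* Let $r$ be a positive integer, let $R=r^2+1$, and put
$$\Lambda=\{y\in\mathbb Z^2:y_1\equiv ry_2\pmod R\}.$$
This lattice has index $R$ in $\mathbb Z^2$. Each of the pairs
$$\{(R,0),(r,1)\},\qquad\{(1,-r),(0,R)\},\qquad\{(r,1),(1,-r)\}$$
is a basis of it. Put $\Delta_0=\operatorname{diag}(1/R,1)$ and $\Delta_1=\operatorname{diag}(1,1/R)$. The first two bases show that $\Delta_j\Lambda=B_j\mathbb Z^2$, where
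$$B_0=\begin{pmatrix}1&r/R\\0&1\end{pmatrix},\qquad B_1=\begin{pmatrix}1&0\\-r/R&1\end{pmatrix}.$$
The third basis is orthogonal, with vectors of length $\sqrt R$. So every point of the plane is within distance $\sqrt{R/2}\le r$ of $\Lambda$.

Let $\phi^0\in\mathbb Q^2$ be one of the $k+1$ coefficient vectors of $\Phi^0$, and let $\phi^1$ be the corresponding vector of $\Phi^1$. Choose $\tau\in\mathbb Q^2$ with $\|\tau\|_2\le r$ and
$$\Delta_0^{-1}\phi^0-\Delta_1^{-1}\phi^1+\tau\in\Lambda.$$
Put
$$\psi^0=\Delta_0^{-1}\phi^0+(\tau_1,0),\qquad\psi^1=\Delta_1^{-1}\phi^1-(0,\tau_2).$$
Then $\psi^0-\psi^1\in\Lambda$ and $\|\Delta_j\psi^j-\phi^j\|_\infty\le1/r$ for $j=0,1$. Doing this for all $k+1$ coefficient vectors defines affine maps $\Psi^0,\Psi^1$ with $\Psi^0(x)+\Lambda=\Psi^1(x)+\Lambda$ for every integral $x$. Define
$$Z=\{(x,y):x\in\mathbb Z_+^k,\ y\in\Psi^0(x)+\Lambda,\ y\ge0\},$$
$$m_j(x,y)=\ell^j(x,\Delta_jy),\qquad Z_j=\{(x,y)\in Z:m_j(x,y)\le1\}.$$

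Fix $j$ and parametrize $y$ by $\Delta_jy=\Delta_j\Psi^j(x)+B_j\xi$, with $\xi\in\mathbb Z^2$. Then $Z_j$ is defined by the non-negativity of $(\Delta_jy)_1$, $(\Delta_jy)_2$ and $1-m_j$. As functions of $(x,\xi)$, these differ from the functions $f_1,f_2,f_3$ of system $j$ by at most $H^{O(1)}/r$ in each coefficient. Fix $r=H^{O(1)}$ so that this is at most $\varepsilon/2$. By stability, $Z_j$ is in bijection with the solutions of system $j$, and the bijection preserves $x$.

*Step 2: one new variable.* Write $m_0(x,y)=ax+\gamma_1y_1+\gamma_2y_2$. Let $h_1$ be a large power of $R$, and put $T=h_1/\gamma_1$. Choose a positive integer $h_2\equiv1\pmod R$ with $|h_2-T\gamma_2|\le R$. Put $h=(h_1,h_2)$ and $M=Rh_1h_2$.

Let $G(x)$ be the affine function obtained from $T(1-ax)-h\Psi^0(x)$ by rounding each coefficient to a nearest integer. Set
$$g(x,y)=G(x)-h\big(y-\Psi^0(x)\big).$$
Then $g$ is integer-valued on $Z$, and each coefficient of $g-T(1-m_0)$ is at most $R$ in absolute value. We can choose $T=H^{O(1)}$ so large that the following hold.

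- (i) The coefficients of $x$ and $y$ in $g$ are negative, and $0<g(0,0)\le2T$.
- (ii) $\{(x,y)\in Z:g(x,y)\ge0\}=Z_0$.
- (iii) $M>2T$, $\ M\ge Tm_1$ on $Z_0$, and $M\ge-g$ on $Z_1$.

Statement (i) holds because the coefficients of the variables in $m_0$ are at least $H^{-O(1)}$. For (ii), express $g/T$ and $1-m_0$ in terms of $(x,\xi)$. Their coefficients differ by at most $H^{O(1)}/T\le\varepsilon/2$, so the stability of system 0 applies again. For (iii), note that $M\ge T^2H^{-O(1)}$, while $Tm_1$ and $|g|$ are at most $TH^{O(1)}$ on $Z_0\cup Z_1$. The exponents in these estimates do not depend on $T$.

Consider the conditions
$$(x,y)\in Z,\qquad s\in\mathbb Z_+,\qquad s\equiv g(x,y)\pmod M,\qquad s-g(x,y)+Tm_1(x,y)\le T+M.\tag{A.1}$$
Put $\sigma=(s-g)/M$, an integer. Since $s\ge0$ and $g\le2T<M$, we have $\sigma\ge0$. The last condition gives $M\sigma\le T+M<2M$, so $\sigma\le1$.

If $\sigma=0$, then $s\ge0$ means $(x,y)\in Z_0$ by (ii), and the last condition holds by (iii). If $\sigma=1$, then the last condition means $(x,y)\in Z_1$, and $s=g+M\ge0$ by (iii). So the solutions of (A.1) are in bijection with the disjoint union of $Z_0$ and $Z_1$, and the bijection preserves $x$.

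*Step 3: (A.1) is again a system.* We claim that
$$h\Lambda=\mathbb Z,\qquad\{\lambda\in\Lambda:h\lambda\equiv0\pmod M\}=Rh_2\mathbb Z\times Rh_1\mathbb Z.$$
The value of $h$ at $(R,0)$ is a power of $R$, and its value at $(r,1)$ is $1$ modulo $R$. These values are coprime, which gives the first equality.

For the second, let $\lambda\in\Lambda$ with $h\lambda\equiv0\pmod M$. Reducing modulo $R$ gives $R\mid\lambda_2$, and then $R\mid\lambda_1$. With $\lambda=R\lambda'$ we get $h_1h_2\mid h_1\lambda_1'+h_2\lambda_2'$. Since $h_1$ and $h_2$ are coprime, $h_2\mid\lambda_1'$ and $h_1\mid\lambda_2'$. The reverse inclusion is immediate.

By Bézout's identity there is $\lambda^*\in\Lambda$ of norm at most $H^{O(1)}$ with $h\lambda^*=1$. For integral $x$ and $s$, the two conditions $y\in\Psi^0(x)+\Lambda$ and $s\equiv g\pmod M$ are together equivalent to
$$y\in\Psi^0(x)+(G(x)-s)\lambda^*+\big(Rh_2\mathbb Z\times Rh_1\mathbb Z\big).$$
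Put $x_{k+1}=s$ and $u=\big(y_1/(Rh_2),\,y_2/(Rh_1)\big)$. The last display takes the form $u\in\Phi(x,x_{k+1})+\mathbb Z^2$. By (i), the inequality in (A.1) has positive coefficients on all variables and the positive right-hand side $T+M+g(0,0)$. Dividing by this number gives a system of order $k+1$.

Its coefficients are at most $H^{O(1)}$ in absolute value. They have a common denominator that is a product of a bounded number of integers of size $H^{O(1)}$. So its height is at most $H^{O(1)}$. □

**Lemma A.4.** *The solutions of a system of order $k$ and height at most $H$ are in bijection with the non-negative integer solutions of one equation in $k+3$ variables. The bijection preserves $x$. The coefficients and the right-hand side of the equation are positive integers of size at most $H^{O(1)}$.*

*Proof.* Make the system $\varepsilon$-stable by Lemma A.2. Choose a positive integer $\kappa=H^{O(1)}$ such that
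$$\kappa f_3=P_3(x)-\gamma_1\xi_1-\gamma_2\xi_2$$
has integer coefficients. Then $\gamma_1,\gamma_2>0$ and
$$P_3(x)+\gamma_1\Phi_1(x)+\gamma_2\Phi_2(x)=\kappa\big(1-\ell(x,0)\big).\tag{A.2}$$
For a large integer $J$, put $h_1=\gamma_1\gamma_2J+1$ and $h_2=\gamma_1\gamma_2h_1+1$. For $i=1,2$, let $P_i$ be $h_i\Phi_i$ with each coefficient rounded to a nearest integer. If $J\ge1/\varepsilon$, the solutions are exactly the points $(x,\xi)\in\mathbb Z^k_+\times\mathbb Z^2$ at which the three integers
$$v_1=h_1\xi_1+P_1(x),\qquad v_2=h_2\xi_2+P_2(x),\qquad v_3=P_3(x)-\gamma_1\xi_1-\gamma_2\xi_2$$
are non-negative. Eliminating $\xi$ gives
$$\gamma_1h_2\big(v_1-P_1(x)\big)+\gamma_2h_1\big(v_2-P_2(x)\big)+h_1h_2\big(v_3-P_3(x)\big)=0.\tag{A.3}$$

Conversely, $h_1$ is coprime to $\gamma_1h_2$, and $h_2$ is coprime to $\gamma_2h_1$. So every integer solution $(x,v)$ of (A.3) has $h_i\mid v_i-P_i(x)$ for $i=1,2$, and it comes from a unique integral $\xi$.

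The coefficients of $v$ in (A.3) are positive. By (A.2), the remaining part of its left-hand side, divided by $h_1h_2$, differs from $\kappa(\ell(x,0)-1)$ by at most $2/J$ in each coefficient. For a suitable $J=H^{O(1)}$, the coefficients of $x$ are therefore positive and the constant term is negative. □

*Proof of Theorem 5.1.* We first represent a single point $t\in\mathbb Z_+^d$ by a system of order $d$. Put $B=\|t\|_1+1$ and
$$\Phi(x)=\Big(\sum_{i=1}^dB^{-i}(x_i-t_i),\ 0\Big),\qquad\ell(x,u)=\frac{x_1+\dots+x_d+B^{d+1}(u_1+u_2)}{B-\frac12}.$$
A solution has $0\le x_i<B$ and $u\in B^{-d}\mathbb Z_+^2$, and $\ell\le1$ then forces $u=0$. So $\sum_iB^{-i}x_i$ and $\sum_iB^{-i}t_i$ differ by an integer. Both lie in $[0,1)$, so they are equal, and comparing digits gives $x=t$. Conversely, $(t,0)$ is a solution.

The empty set is represented by $\Phi=(\frac12,0)$ and $\ell=x_1+\dots+x_d+3u_1+u_2$. All these systems have height at most $H_0=(2+\max_{t\in S}\|t\|_1)^{O(d)}$.

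Let $k=\lceil\log_2n\rceil$. Place the points of $S$, together with $2^k-n$ empty sets, at the leaves of a complete binary tree of depth $k$. Applying Lemma A.3 at every inner node gives a system of order $d+k$ that represents $S$. Lemma A.4 turns it into one equation in $d+k+3$ variables. Each level of the tree, and the final conversion, multiplies the logarithm of the height by at most an absolute constant. Hence the numbers in the equation have at most $(2n)^{O(1)}\log H_0$ bits. □
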